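# Multi-Level Wavelet Mapping Correlation for Independence Testing: A Short Proof of the Type II Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2023) proved that the permutation test based on Multi-level Wavelet Mapping Correlation (MWMC) has type II error $O(1/n)$ with finitely many permutations, where $n$ is the sample size. We give a short, self-contained proof. It takes the $L^2$ norm of one pointwise inequality, and needs only the variance of a sample mean and the variance of a randomly permuted inner product. No concentration inequality is used, and neither the statistic nor its random denominators have to be shown to converge. The resulting bound is stronger than the original one: the exponential term disappears, the constant drops from 512 to 49, and the bound stays controlled as the number of permutations grows.

## Introduction

A standard way to detect nonlinear dependence between two variables is to transform both and look for correlation (Rényi 1959). MWMC (Ren et al. 2023) does this with wavelets. It is the largest regularized correlation between wavelet mappings of the two variables, and it is calibrated by random permutations. The main theoretical result of Ren et al., their Theorem 5, is an explicit bound on the type II error of this test.

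Power analyses of permutation tests usually follow Hoeffding (1952) in separating the observed statistic from the permutation critical value. Rindt, Sejdinovic, and Steinsaltz (2020) prove consistency of kernel independence tests in this way, and Kim, Balakrishnan, and Wasserman (2020) give a finite-sample version based on two moments. Berrett, Kontoyiannis, and Samworth (2020) treat finitely many permutations by applying Markov's inequality to the number of exceedances. Domingo-Enrich, Dwivedi, and Mackey (2025) give power guarantees for every number of permutations that allows rejection. Zhu and Xie (2026) bound a permutation p-value through the exact permutation mean of squared distance covariance. The work closest in technique to ours is that of Albert (2018, Section 3.2), who analyzes a single unnormalized covariance-type statistic by second moments.

MWMC, however, is a maximum of ratios with random denominators. Ren et al. handle it with an exponential deviation bound for the whole maximum (their Theorem 3), the mean and variance of a permuted covariance (their Lemmas 2 and 3), and a tail bound for the permuted maximum (their Theorem 4). We know of no other proof of their result. Our comparison refers to this chain of statements in their main text, as we have not consulted their appendix.

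In this paper, we observe that the denominators need not be estimated at all. One deterministic bound on them handles the permuted statistics, and another handles the observed statistic. Our contributions are the following:

- We prove the type II error bound from a single $L^2$ inequality. The only probabilistic lemma is the classical identity of Pitman (1937), whose short proof is included.
- The same argument removes the exponential term, improves the constant, and gives a bound that is uniform in the number of permutations.
- We show that under the level condition of Ren et al., the truncated criterion is exactly equal to the full criterion.

The next two sections fix notation and recall the criterion and its estimator. We then state the error bound and compare the two arguments. The Appendix contains complete proofs, none of which uses a result of Ren et al.

## Preliminaries

### Hypothesis Testing

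Throughout, $(x,y)$ takes values in $[-1,1]^2$, and the data $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. copies of it. The null hypothesis $\mathcal H_0$ says that $x$ and $y$ are independent, and $\mathcal H_1$ says that they are not. A type II error is a failure to reject $\mathcal H_0$ when $\mathcal H_1$ holds.

We write $\langle u,v\rangle$ and $|u|$ for the Euclidean inner product and norm on $\mathbb R^n$. For a random variable $Z$, we write $\|Z\|_2=(\mathbf E Z^2)^{1/2}$.

### Wavelet Analysis

As in Ren et al. (2023), let
$$\phi(t)=\max\{1-|t|,0\},\qquad \psi(t)=\phi(2t+1)-\phi(2t-1).$$
The *wavelet mappings* of level $0$ are the functions $\phi(t-m)$. Those of level $j+1$ are the functions $\psi(2^jt-m)$. Here $j\ge0$ and $m\in\mathbb Z$.

Both $\phi$ and $\psi$ are bounded by $1$ in absolute value and vanish outside $(-1,1)$, and $\int|\psi|=1$. A mapping that vanishes on all of $[-1,1]$ contributes zero to every correlation below, so we discard it. This leaves $|m|\le1$ at level $0$ and $|m|\le 2^j$ at level $j+1$. The set $\mathcal F_l$ of remaining mappings of level at most $l$ therefore has size
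$$N=2^{l+1}+l+1\le 3\cdot2^l. \tag{1}$$

## Multi-level Wavelet Mapping Correlation

We recall the population criterion first, and then write its estimator in vector form.

### MWMC Criterion

**Definition 1.** (MWMC; Ren et al. 2023). *Fix $\kappa>0$. For wavelet mappings $f,g$, put*
$$\rho(f,g)=\frac{|\mathrm{Cov}(f(x),g(y))|}{\sqrt{\mathrm{Var}\,f(x)+\kappa}\,\sqrt{\mathrm{Var}\,g(y)+\kappa}}\in[0,1]. \tag{2}$$
*The criterion at level $l$ is $\rho_l=\max_{f,g\in\mathcal F_l}\rho(f,g)$, and the full criterion is $\rho^\psi=\sup_l\rho_l$.*

We call $(x,y)$ an *$L$-Lipschitz pair* if it has a density satisfying $|P_{x,y}(z)-P_{x,y}(z')|\le L|z-z'|$ for almost all $z,z'\in[-1,1]^2$. Ren et al. impose this inequality on the whole plane, so their pairs are included.

**Proposition 1.** (Independence and Exact Truncation).

*(i) $x$ and $y$ are dependent if and only if $\rho^\psi>0$.*

*(ii) If $(x,y)$ is an $L$-Lipschitz pair with $\rho^\psi>0$ and*
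$$l\ge\Big\lceil\log_2\frac{2(1+12L)}{\rho^\psi\kappa}\Big\rceil+1, \tag{3}$$
*then $\rho_l=\rho^\psi$.*

This proposition, proved in the Appendix, serves only to confirm that $\rho_l>0$ under the hypotheses of Ren et al. It plays no part in the error estimate.

### Estimator of MWMC

Let $\bar f$, $\bar g$ and $\overline{fg}$ be the sample means of $f(x_p)$, $g(y_p)$ and $f(x_p)g(y_p)$. Define the centered vectors
$$u_f=(f(x_p)-\bar f)_{p=1}^n,\qquad v_g=(g(y_p)-\bar g)_{p=1}^n.$$
The usual unbiased estimates of the covariance and the two variances in (2) are $\langle u_f,v_g\rangle$, $|u_f|^2$ and $|v_g|^2$, each divided by $n-1$. Substituting them into (2) gives the estimator of Ren et al.

**Definition 2.** (Empirical MWMC).
$$\widehat\rho_l=\max_{f,g\in\mathcal F_l}\frac{|\langle u_f,v_g\rangle|}{D_{fg}},\qquad D_{fg}=\sqrt{|u_f|^2+(n-1)\kappa}\,\sqrt{|v_g|^2+(n-1)\kappa}.$$

We have $|u_f|^2\le\sum_p f(x_p)^2\le n$, and likewise $|v_g|^2\le n$. Hence, for every sample,
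$$|u_f|\,|v_g|\ \le\ D_{fg}\ \le\ (1+\kappa)n. \tag{4}$$
These are the only estimates of the denominators that we need.

## Permutation Tests for MWMC

### Notations and Definitions

For a permutation $\sigma\in\mathcal S_n$ and $u\in\mathbb R^n$, write $\sigma u=(u_{\sigma(p)})_{p=1}^n$. Permuting the $x$-sample replaces $u_f$ by $\sigma u_f$ and leaves $D_{fg}$ unchanged.

**Definition 3.** (Permutation Empirical MWMC).
$$T(\sigma)=\max_{f,g\in\mathcal F_l}\frac{|\langle\sigma u_f,v_g\rangle|}{D_{fg}}.$$

**Procedure:** Draw $\sigma_1,\dots,\sigma_B$ uniformly from $\mathcal S_n$, independently of each other and of the data. Put $T_0=\widehat\rho_l$ and $T_b=T(\sigma_b)$. Let $M$ be the number of $b\in\{1,\dots,B\}$ with $T_b\ge T_0$. At significance level $\alpha\in(0,1)$, the test rejects when $(1+M)/(B+1)\le\alpha$. Since $M$ is an integer, the test fails to reject exactly on the event
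$$A=\{M\ge r\},\qquad r=\lfloor\alpha(B+1)\rfloor. \tag{5}$$
If $B\ge1/\alpha-1$, then $1\le r\le B$.

### Bound on Type II Error

We use one classical fact about random permutations.

**Lemma 1.** (Permutation Variance; Pitman 1937). *Let $n\ge2$, let $u,v\in\mathbb R^n$ each have coordinate sum zero, and let $\sigma$ be uniform on $\mathcal S_n$. Then*
$$\mathbf E\langle\sigma u,v\rangle^2=\frac{|u|^2|v|^2}{n-1}.$$

By the left side of (4), each permuted correlation thus has second moment at most $1/(n-1)$, whatever the data are. By the right side of (4), $(1+\kappa)T_0$ dominates every plain sample covariance. Combining these two facts gives the main result.

**Theorem 1.** (Bound on Type II Error). *Let $(x,y)$ have any distribution on $[-1,1]^2$ with $\rho_l>0$. Suppose that $0<\kappa<0.1$, $n\ge4$, $\alpha\in(0,1)$ and $B\ge1/\alpha-1$. Then, with $r=\lfloor\alpha(B+1)\rfloor$,*
$$P(\text{Type II error})\le\frac{49\cdot4^l}{n\kappa^2\rho_l^2}\cdot\frac Br. \tag{6}$$

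*Proof.* See the Appendix.

**Corollary 1.** (Theorem 5 of Ren et al. 2023). *Let $(x,y)$ be a dependent $L$-Lipschitz pair with values in $[-1,1]^2$. Suppose that $0<\kappa<0.1$, $n\ge4$, $\alpha\in(0,1)$, $B\ge1/\alpha-1$, and that $l$ satisfies (3). Then $\rho_l=\rho^\psi>0$ and*
$$P(\text{Type II error})\le\frac{2^{2l+9}B}{n\kappa^2\rho_l^2}+4e^{-n\kappa^4\rho_l^2/24^2+2l+3}. \tag{7}$$

*Proof.* Proposition 1 gives $\rho_l=\rho^\psi>0$, so Theorem 1 applies. Since $r\ge1$ and $49<2^9$, the right side of (6) is smaller than the first term of (7). ∎

**Comparison with the Original Argument:** A lower bound on a maximum needs only one of its terms, and (4) removes the denominator of that term. The exponential deviation bound for $\widehat\rho_l$ is therefore replaced by the variances of three sample means. On the permutation side, we condition on the data, so the dependence between $x$ and $y$ never enters the calculation. The two sides are joined by the triangle inequality in $L^2$, with no threshold or quantile to choose.

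**Number of Permutations:** The bound (7) grows linearly in $B$. In contrast, $\alpha B<r+1\le2r$, so (6) is at most $98\cdot4^l/(\alpha n\kappa^2\rho_l^2)$ for every $B\ge1/\alpha-1$.

## Conclusion

The type II error bound for MWMC follows, in a sharper form, from Pitman's identity and the deterministic bounds (4). The proof of Theorem 1 uses only that there are at most $3\cdot2^l$ mappings and that each is bounded by $1$. It therefore applies unchanged to any other family of features with these two properties. We have not tried to optimize the dependence on $l$ or $n$.

## References

Albert, M. 2018. Concentration inequalities for randomly permuted sums. arXiv:1805.03579.

Berrett, T. B.; Kontoyiannis, I.; and Samworth, R. J. 2020. Optimal rates for independence testing via U-statistic permutation tests. arXiv:2001.05513.

Domingo-Enrich, C.; Dwivedi, R.; and Mackey, L. 2025. Cheap permutation testing. arXiv:2502.07672.

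Faber, G. 1910. Über die Orthogonalfunktionen des Herrn Haar. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 19: 104–112.

Hoeffding, W. 1952. The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics*, 23(2): 169–192.

Kim, I.; Balakrishnan, S.; and Wasserman, L. 2020. Minimax optimality of permutation tests. arXiv:2003.13208.

Pitman, E. J. G. 1937. Significance tests which may be applied to samples from any populations. II. The correlation coefficient test. *Supplement to the Journal of the Royal Statistical Society*, 4: 225–232.

Ren, Y.; Zhang, H.; Xia, Y.; Guan, J.; and Zhou, S. 2023. Multi-level wavelet mapping correlation for statistical dependence measurement: Methodology and performance. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 37.

Rényi, A. 1959. On measures of dependence. *Acta Mathematica Hungarica*, 10(3-4): 441–451.

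Rindt, D.; Sejdinovic, D.; and Steinsaltz, D. 2020. Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.

Zhu, L.; and Xie, Z. 2026. Nonsense nonlinear correlations between independent random walks. arXiv:2611.16614.

## Appendix

### Proof of Lemma 1

The zero sums give $\sum_{p\ne q}u_pu_q=-|u|^2$ and $\sum_{p\ne q}v_pv_q=-|v|^2$. Thus $\mathbf E\,u_{\sigma(p)}^2=|u|^2/n$, and $\mathbf E\,u_{\sigma(p)}u_{\sigma(q)}=-|u|^2/(n(n-1))$ for $p\ne q$. Expanding the square,
$$\mathbf E\langle\sigma u,v\rangle^2=\frac{|u|^2|v|^2}{n}+\frac{|u|^2|v|^2}{n(n-1)}=\frac{|u|^2|v|^2}{n-1}.\qquad∎$$

### Proof of Theorem 1

**The permuted statistics.** Fix $b\ge1$ and condition on the data. Bound the maximum in $T_b^2$ by the sum over all $N^2$ pairs. Lemma 1 and the left side of (4) bound the expectation of each term by $1/(n-1)$, so $\mathbf E\,T_b^2\le N^2/(n-1)$.

On the event $A$ of (5), at least $r$ of $T_1,\dots,T_B$ are at least $T_0$. Hence $rT_0^2\mathbf 1_A\le\sum_{b=1}^BT_b^2$. By (1) and $n\ge4$,
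$$\|T_0\mathbf 1_A\|_2^2\le\frac{BN^2}{r(n-1)}\le\frac{12\cdot4^lB}{rn}. \tag{8}$$

**One sample covariance.** Fix $f,g\in\mathcal F_l$ with $\rho(f,g)=\rho_l$. This choice does not depend on the data. Put
$$C=\mathrm{Cov}(f(x),g(y)),\qquad c=\frac{\langle u_f,v_g\rangle}{n}=\overline{fg}-\bar f\,\bar g.$$
Since $|f|,|g|\le1$,
$$|c-C|\le|\overline{fg}-\mathbf E[f(x)g(y)]|+|\bar f-\mathbf Ef(x)|+|\bar g-\mathbf Eg(y)|.$$
Each of these three sample means has variance at most $1/n$, so $\|c-C\|_2\le3/\sqrt n$. (Albert 2018, Lemma 3.1, has the analogous bound for the unbiased estimate.)

**Combining the two.** We have $\kappa\rho_l\le|C|$ by (2), and $|c|\le1.1\,T_0$ by the right side of (4). Therefore, pointwise,
$$\kappa\rho_l\,\mathbf 1_A\le|c-C|+1.1\,T_0\mathbf 1_A.$$
Take $L^2$ norms. By (8), $1.1\sqrt{12}<4$ and $r\le B$,
$$\kappa\rho_l\sqrt{P(A)}\le\frac3{\sqrt n}+4\cdot2^l\sqrt{\frac B{rn}}\le7\cdot2^l\sqrt{\frac B{rn}}.$$
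Squaring gives (6). ∎

### Proof of Proposition 1

**(i)** Independence clearly gives $\rho^\psi=0$. For the converse, let $V\subset C[-1,1]$ be the linear span of the wavelet mappings. We show that $V$ is dense, using the hat functions of Faber (1910),
$$h_{j,m}(t)=\phi(2^{j+1}t-2m-1).$$
The function $h_{j,m}$ is supported on $[m2^{-j},(m+1)2^{-j}]$, so it vanishes on $[-1,1]$ for $m\ge2^j$. Since $\psi(2^jt-m)=h_{j,m-1}(t)-h_{j,m}(t)$, telescoping shows that every $h_{j,m}$ lies in $V$.

Given $F\in C[-1,1]$, let $F_j$ be its piecewise linear interpolant on the grid $2^{-j}\mathbb Z\cap[-1,1]$. Then $F_0$ is a combination of level-$0$ mappings, and $F_{j+1}-F_j$ is a combination of the $h_{j,m}$. Thus $F_j\in V$, and $F_j\to F$ uniformly.

If $\rho^\psi=0$, bilinearity and density give $\mathrm{Cov}(F(x),G(y))=0$ for all continuous $F,G$. Taking sines and cosines shows that the characteristic function of $(x,y)$ factorizes. So $x$ and $y$ are independent.

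**(ii)** The square $[-1,1]^2$ has area $4$ and diameter less than $3$. Averaging $P_{x,y}(z)\le P_{x,y}(z')+3L$ over $z'$ gives $P_{x,y}\le\frac14+3L$ almost everywhere. Both marginal densities are therefore at most $(1+12L)/2$.

If $f$ has level greater than $l$, then $\int|f|\le2^{-l}$. For every mapping $g$, it follows that
$$|\mathrm{Cov}(f(x),g(y))|=\big|\mathbf E[f(x)(g(y)-\mathbf Eg(y))]\big|\le2\,\mathbf E|f(x)|\le(1+12L)2^{-l}\le\frac{\kappa\rho^\psi}4,$$
where the last step is (3). Hence $\rho(f,g)\le\rho^\psi/4$. By symmetry, the same holds if $g$ has level greater than $l$. Thus $\rho_l\le\rho^\psi\le\max\{\rho_l,\rho^\psi/4\}$, and $\rho^\psi>0$ forces $\rho_l=\rho^\psi$. ∎
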